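\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,enumitem,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Wass}{\mathsf{W}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\RHMC}{\textsf{RHMC}}
\newcommand{\Den}{\mathsf{Denoise}}
\newcommand{\dvert}{\mathbin{\|}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{Log-Concave Sampling from a Cold Start at the Warm-Start Rate}
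\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We show that every isotropic log-concave distribution on $\R^d$ can be sampled to total variation error $\varepsilon$ with $d^2\operatorname{polylog}(d/\varepsilon)$ evaluations of its density, without a warm start. In particular, $\widetilde O(d^2)$ membership queries suffice for an isotropic convex body. This matches the best bound known from a warm start, whereas earlier cold-start bounds were larger by a power of $d$.
The result follows from a general reduction. If $\pi$ is log-concave and $\E_\pi[XX^\top]\preceq\sigma^2\I$, then sampling $\pi$ reduces to sampling polylogarithmically many Gaussian tilts of $\pi$, each strongly log-concave with parameter $\widetilde\Omega(\sigma^{-2})$.
Combined with the entropy bound of Mitra, Srinivasan, Wang and Wibisono for Randomized Hamiltonian Monte Carlo, it gives total integration time $\widetilde O(\sigma)$ for log-smooth targets, with no Talagrand or log-Sobolev inequality.
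The proof shows that the mean is the only feature of the proximal sampler that can relax slowly. We cancel the mean by a linear combination of parallel chains, and use time reversal to keep the higher cumulants intact.
\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}

%%%%%%%%%%
\section{Introduction}

The cost of sampling a log-concave distribution $\pi\propto e^{-f}$ on $\R^d$ depends on where the sampler begins. A \emph{warm start} is a random point whose density relative to $\pi$ is bounded by a constant. From such a start, mixing is governed by the Poincar\'e constant of $\pi$, which equals $\|\Cov\pi\|_\op$ up to a logarithmic factor~\cite{Kla23}. But a warm start is almost as hard to obtain as a sample. An algorithm ordinarily has a \emph{cold start}, such as a point or a Gaussian distribution, whose divergence from $\pi$ is of order $d$ or more. A Poincar\'e inequality does not remove such a divergence quickly.

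Stronger functional inequalities do. Mitra, Srinivasan, Wang and Wibisono~\cite{MSWW26} prove two bounds on the total integration time that Randomized Hamiltonian Monte Carlo (\RHMC) needs to reach $\KL$ error $\varepsilon$ on a log-concave, log-smooth target:
\begin{itemize}
\item Under Talagrand's inequality with constant $\alpha$, the time is of order $\alpha^{-1/2}\log(\KL_0/\varepsilon)$, where $\KL_0$ is the initial divergence.
\item Without it, the time is of order $\sqrt{(\KL_0+\Wass_0^2)/\varepsilon}$, where $\Wass_0$ is the initial Wasserstein distance.
\end{itemize}
The first bound makes a cold start nearly free, while the second typically costs $\sqrt d$ on an isotropic target. Unfortunately, the covariance does not control Talagrand's constant. The exponential distribution satisfies no such inequality, and an isotropic log-concave distribution of diameter $D$ can have log-Sobolev constant of order $1/D$~\cite{LV24}. Accelerated bounds under a Poincar\'e inequality alone~\cite{LW22,EL24,CCLZ26,LPST26} pay for the logarithm of the warmness or assume a warm start.

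The same gap appears in the classical problem of sampling a convex body from a membership oracle; see Table~\ref{tab:prior}. There the standard remedy is annealing, which passes through a sequence of distributions, each warm for the next. Even for the cube, Gaussian cooling needs about $\sqrt d$ such stages. Every earlier cold-start bound that we know for general isotropic bodies exceeds the warm-start bound by a power of $d$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\textbf{Reference} & \textbf{Isotropic target} & \textbf{Start} & \textbf{Queries}\\
\midrule
\cite{KLS97,KVZ24}, with \cite{Kla23} & convex body & warm & $d^2$\\
\cite{KV24} & log-concave & warm & $d^2$\\
\cite{CV18} & convex body & cold & $d^3$\\
\cite{KV24} & log-concave & cold & $d^3$\\
\cite{KV25} & log-concave & cold & $d^{2.75}$\\
Corollary~\ref{cor:isotropic} & log-concave & cold & $d^2$\\
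\bottomrule
\end{tabular}
\caption{Selected bounds on membership or evaluation queries for one sample. Logarithmic factors are omitted.}
\label{tab:prior}
\end{table}

In this paper we close the gap up to logarithmic factors, without annealing. We use a piece of information that isotropic position already supplies: the location of the mean.

\subsection{The recentered proximal sampler}\label{sec:algorithm}

For $u\in\R^d$ and $s>0$, define the \emph{Gaussian tilt} and the \emph{smoothed target}
\[
\pi_{u,s}(x)\propto\pi(x)\,e^{-\|x-u\|^2/(2s)},\qquad \nu_s=\pi*\N(0,s\I).
\]
The tilt is $(1/s)$-strongly log-concave. We call $u$ its center and $s$ its variance parameter. Our algorithm accesses $\pi$ only by sampling tilts, as does the proximal sampler of~\cite{LST21,CCSW22}.

Suppose $\E_\pi[XX^\top]\preceq\sigma^2\I$ and $0<\varepsilon\le 1/2$. For a large universal constant $C_0$, set
\begin{equation}\label{eq:parameters}
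\ell=\lceil C_0\log(d/\varepsilon)\rceil,\qquad a=\ell^{-17},\qquad \eta=\ell^{-8},\qquad N=\ell^2,\qquad S=\ell^9 .
\end{equation}
We dilate space so that $\sigma=a$, and undo the dilation on the output. Below, $G$ and $G_k$ denote fresh standard Gaussian vectors. The algorithm has three ingredients.

\paragraph{Denoising.} For $s>1$, the operation $\Den_s(u)$ draws $x\sim\pi_{u,s}$ and returns
\[
x+(u-x)/s+\sqrt{1-1/s}\;G .
\]
It maps $\nu_s$ to $\nu_1$.

\paragraph{Branches.} A \emph{branch from $y$} sets $y_0=y$, runs
\[
u_k=y_k+G_k,\qquad y_{k+1}=\Den_2(u_k),\qquad 0\le k<N,
\]
and has two outputs,
\[
Z^{+1}=y_N,\qquad Z^{-1}=\sum_{k<N}G_k-y_N .
\]
The sequence $(y_k)$ is the proximal sampler for $\nu_1$. We call $Z^{+1}$ the \emph{sample} and $Z^{-1}$ the \emph{anti-sample}.

\paragraph{Weights.} We combine branches with the following weights, which depend only on $\ell$. They are constructed in Appendix~\ref{app:weights}.

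\begin{lemma}\label{lem:weights}
There exist $J\le2\ell$, signs $\omega_1,\dots,\omega_J\in\{\pm1\}$ and reals $t_1,\dots,t_J\in[-\ell^2/2,\ell^2/2]$ such that
\[
\sum_{j=1}^J\omega_jt_j=-1,\qquad \sum_{j=1}^J\omega_jt_j^k=0\quad(2\le k\le\ell).
\]
\end{lemma}

Put $v=N\sum_{j:\,\omega_j=-1}t_j^2$, so that $v\le\ell^7$.

\begin{algorithm}[h]
\caption{Recentered proximal sampler}\label{alg:main}
\begin{algorithmic}
\STATE Set $y=0$.
\FOR{$\ell$ rounds}
\STATE Run $J+1$ independent branches from $y$, with outputs $Z_j^{\pm1}$ for $0\le j\le J$.
\STATE Set $z=Z_0^{+1}+\sum_{j=1}^Jt_jZ_j^{\omega_j}+\sqrt{S-1-v}\;G$.
\STATE Set $y=\Den_S(z)$.
\ENDFOR
\STATE Run one more branch from $y$, and set $u=Z^{+1}+G$.
\RETURN $x\sim\pi_{u,2}$.
\end{algorithmic}
\end{algorithm}

The first identity of Lemma~\ref{lem:weights} gives $\E[z\mid y]=0$ for every $y$, however far $y$ is from equilibrium. The other identities ensure that, at equilibrium, the added terms act like independent Gaussian noise, which the denoising step then removes.

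\subsection{Our contributions}

We prove that Algorithm~\ref{alg:main} samples any log-concave $\pi$ with $\E_\pi[XX^\top]\preceq\sigma^2\I$. Any cold-start sampler for the strongly log-concave tilts therefore gives a cold-start sampler for $\pi$, with $\sigma^{-2}$ in the role of the strong convexity parameter. Table~\ref{tab:results} lists the resulting bounds.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
\textbf{Access to $\pi$} & \textbf{Cost from a cold start} & \textbf{Result}\\
\hline
Tilts with variance parameter $\widetilde O(\sigma^2)$ & $O(\log^4(d/\varepsilon))$ samples & Theorem~\ref{thm:reduction}\\
Values of $f$, with inner radius $r$ & $\widetilde O(d^2(1+\sigma/r)^2)$ queries & Theorem~\ref{thm:values}\\
Hamiltonian flow of the tilts & $\widetilde O(\sigma)$ integration time & Theorem~\ref{thm:hamiltonian}\\
\hline
\end{tabular}
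\caption{Summary of our bounds. The dependence on $1/\varepsilon$ is polylogarithmic in each case.}
\label{tab:results}
\end{table}

Two steps of the proof appear to be new. The first is a stability estimate for the covariance of a tilt (Lemma~\ref{lem:stability}). It implies that two coupled branches differ by an almost deterministic translation, provided one of them is stationary. The second is the use of anti-samples to remove this translation while nearly preserving the target (Lemma~\ref{lem:invariance}).

The other tools are known. We use Klartag's isoperimetric bound~\cite{Kla23} and the covariance estimates of stochastic localization~\cite{Eld13,LV24,KL22}. The Gaussian approximation uses higher-order Stein kernels~\cite{CFP19,Fat21}. To sample tilts from function values, we use the method of Gopi, Lee and Liu~\cite{GLL22} for Lipschitz potentials.

%%%%%%%%%%
\section{Background}

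We write $\|\cdot\|_\op$ for the operator norm and $\|\cdot\|_\F$ for the Euclidean norm of the entries of a matrix or tensor. For a random vector or tensor $U$, the $L^p$ norm of its Euclidean norm is $\|U\|_{L^p}$. We use $\TV$, $\KL$ and $\Wass_2$ for total variation, relative entropy and Wasserstein distance, and $h$ for differential entropy. The letter $C$ denotes a universal constant that may change between occurrences. Algorithms use exact real arithmetic.

Since $C_0$ is large, $\ell$ exceeds any prescribed constant and $\log d\le\ell/C_0$. We use this throughout to absorb constants, and to absorb powers of $d$ and $\ell$ into exponentials.

\paragraph{Log-concave distributions.}
A distribution $\mu$ has Poincar\'e constant at most $b^2$ if $\Var_\mu\varphi\le b^2\E_\mu\|\nabla\varphi\|^2$ for all smooth $\varphi$. This constant is subadditive under convolution. Klartag~\cite{Kla23} proved that the Kannan--Lov\'asz--Simonovits constant and the isotropic constant in dimension $k$ are at most $C\sqrt{\log 2k}$; see~\cite{BGVV14} for the passage from convex bodies to densities. Hence every log-concave density $\mu$ on $\R^k$, with $k\le d$ and covariance $A$, satisfies
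\begin{equation}\label{eq:klartag}
\Var_\mu\varphi\le\ell\,\|A\|_\op\,\E_\mu\|\nabla\varphi\|^2,\qquad
h(\mu)\ge-\log\|\mu\|_\infty\ge\tfrac12\log\det A-\tfrac k2\log\ell .
\end{equation}
We also use Borell's inequality $\|X\|_{L^p}\le Cp\|X\|_{L^2}$ for log-concave $X$ and $p\ge2$.

Let $X\sim\mu$, put $\bar X=X-\E X$, and define $\mathcal T[w]=\E[\langle\bar X,w\rangle\bar X\bar X^\top]$. Applying~\eqref{eq:klartag} to $Z=A^{-1/2}\bar X$ gives $\Var\langle QZ,Z\rangle\le4\ell\|Q\|_\F^2$ for symmetric $Q$. By Cauchy--Schwarz,
\begin{equation}\label{eq:third}
\|A^{-1/2}\,\mathcal T[w]\,A^{-1/2}\|_\F\le2\sqrt\ell\,\|A^{1/2}w\| .
\end{equation}

\paragraph{Gaussian smoothing.}
Let $A_s(y)=\Cov\pi_{y,s}$ and $V_s=-\log\nu_s$. The Brascamp--Lieb inequality gives $A_s\preceq s\I$. Differentiating under the integral gives
\begin{equation}\label{eq:hessian}
\nabla^2V_s(y)=\frac{\I}{s}-\frac{A_s(y)}{s^2}\succeq0,\qquad \partial_wA_s(y)=\frac{\mathcal T[w]}{s},
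\end{equation}
where $\mathcal T$ is computed under $\pi_{y,s}$. The tilts form an exponential family in $y$ whose log-partition function has Hessian $A_s/s^2\preceq\I/s$. Therefore
\begin{equation}\label{eq:kl-tilts}
\KL(\pi_{y',s}\dvert\pi_{y,s})\le\|y'-y\|^2/(2s).
\end{equation}

\paragraph{Denoising as a diffusion.}
Let $X\sim\pi$, and let $\beta$ be an independent Brownian motion. By the formula for the Brownian bridge, $\Den_s(u)$ has the conditional law of $X+\beta_1$ given $X+\beta_s=u$. By time reversal (see~\cite{CCSW22}), this is the law of $Y_{s-1}$, where
\begin{equation}\label{eq:reverse}
\mathrm dY_t=-\nabla V_{s-t}(Y_t)\dd t+\mathrm dB_t,\qquad Y_0=u .
\end{equation}
If $Y_0\sim\nu_s$, then the whole path $(Y_t)$ has the law of $(X+\beta_{s-t})$. The potentials are convex, so the distance between two solutions driven by the same $B$ never increases. We use~\eqref{eq:reverse} only in the analysis.

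\paragraph{Standing assumption.}
All results concern the following class of targets.

\begin{assumption}\label{ass:main}
The target $\pi\propto e^{-f}$ is a probability density on $\R^d$, where $f\colon\R^d\to\R\cup\{+\infty\}$ is convex and lower semicontinuous. We are given $\sigma>0$ such that $\E_\pi[XX^\top]\preceq\sigma^2\I$.
\end{assumption}

Up to a constant factor, this says that the covariance is at most $\sigma^2\I$ and the mean is known within distance $\sigma$. The covariance matrix itself need not be known.

%%%%%%%%%%
\section{Main results for sampling from a cold start}

\subsection{When $\pi$ is accessed through Gaussian tilts}

\begin{theorem}\label{thm:reduction}
Let $\pi$ satisfy Assumption~\ref{ass:main}, let $0<\varepsilon\le1/2$, and let $\ell=\lceil C_0\log(d/\varepsilon)\rceil$. The output of Algorithm~\ref{alg:main} is within total variation distance $\varepsilon$ of $\pi$. The algorithm samples at most $3\ell^4$ tilts. In the original units, each has variance parameter at most $\ell^{43}\sigma^2$, and with probability at least $1-\varepsilon$ all their centers have norm at most $e^\ell\sigma$.
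\end{theorem}

The proof is in Section~\ref{sec:proof-reduction}. We have not tried to optimize the powers of $\ell$.

\subsection{When $\pi$ is accessed through function values}

An evaluation query returns $f(x)$. For the uniform distribution on a convex body, this is a membership query.

\begin{theorem}\label{thm:values}
Let $\pi$ satisfy Assumption~\ref{ass:main}. Suppose we are given $r>0$ such that $f(x)\le\inf f+10d$ whenever $\|x\|\le r$, and put $\kappa=1+\sigma/r$. For every $0<\varepsilon\le1/2$, one can sample within total variation distance $\varepsilon$ of $\pi$ using
\[
O\bigl(d^2\kappa^2\log^C(d\kappa/\varepsilon)\bigr)
\]
evaluation queries.
\end{theorem}

The proof is in Section~\ref{sec:proof-values}.

\begin{corollary}\label{cor:isotropic}
Every log-concave distribution with mean zero and identity covariance can be sampled within total variation distance $\varepsilon$ using $O(d^2\log^C(d/\varepsilon))$ evaluation queries. The same number of membership queries suffices for any convex body that contains the unit ball and whose uniform distribution satisfies $\E[XX^\top]\preceq C\I$.
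\end{corollary}

\begin{proof}
For a convex body, take $f=0$ on the body and $f=+\infty$ elsewhere. An isotropic log-concave density satisfies $\pi(x)\ge2^{-d}\pi(0)$ for $\|x\|\le1/9$ by~\cite[Theorem~5.14]{LV07}. It also satisfies $\pi(0)\ge e^{-d}\|\pi\|_\infty$ by Fradelizi's inequality; see~\cite{BGVV14}. So Theorem~\ref{thm:values} applies with $r=1/9$ and $\sigma=1$.
\end{proof}

\subsection{When $\pi$ is accessed through Hamiltonian flow}

Here we use the idealized model of~\cite{MSWW26}. Hamiltonian flow is simulated exactly, and the cost is the total integration time.

\begin{theorem}\label{thm:hamiltonian}
Let $\pi$ satisfy Assumption~\ref{ass:main}, with $f\in C^2(\R^d)$ and $\nabla f$ being $L$-Lipschitz. If the tilts in Algorithm~\ref{alg:main} are sampled by \RHMC, then total variation error $\varepsilon\le1/2$ can be reached with total integration time
\[
O\bigl(\sigma\log^C(d/\varepsilon)\log(2+L\sigma^2)\bigr).
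\]
\end{theorem}

The proof is in Section~\ref{sec:proof-hamiltonian}. Up to logarithms, this is the time that~\cite{MSWW26} obtain under Talagrand's inequality with $\alpha=\sigma^{-2}$. The theorem concerns flows for the potentials $f+\|\cdot-u\|^2/(2s)$, combined as in Algorithm~\ref{alg:main}. It is not a mixing bound for \RHMC{} run on $f$ alone.

Numerical samplers can be substituted in the same way, since every tilt has condition number $\widetilde O(L\sigma^2)$. For example, the sampler of~\cite{AC24} gives $\widetilde O(L\sigma^2\sqrt d)$ first-order queries, and that of~\cite{YGC26} gives $\widetilde O((L\sigma^2)^{6/7}d^{1/4})$.

\subsection{Proof technique: Only the mean relaxes slowly}

In this subsection, in Section~\ref{sec:proof-reduction} and in Appendices~\ref{app:covariance}--\ref{app:invariance}, we use the parameters~\eqref{eq:parameters} and the normalization $\sigma=a$.

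\subsubsection{Covariance of the tilts}

At a typical point, $A_s$ is small, so $V_s$ is strongly convex there by~\eqref{eq:hessian}.

\begin{lemma}\label{lem:typical}
Let $X\sim\pi$, and let $\beta$ be an independent Brownian motion. With probability at least $1-e^{-2\ell^2}$, we have $A_s(X+\beta_s)\preceq2a^2\I$ for all $s\ge1$.
\end{lemma}

A chain with a cold start need not visit typical points, and $V_s$ may be flat in some directions along its path. The key estimate limits the number of such directions in terms of the distance to a typical point.

\begin{lemma}\label{lem:stability}
Let $s\in[1,2]$ and $y,y'\in\R^d$. Then $\|A_s(y')-A_s(y)\|_\F\le4\sqrt\ell\,\|y'-y\|$. If moreover $A_s(y)\preceq2a^2\I$, then
\[
\|A_s(y')-A_s(y)\|_\F\le\eta\,\|y'-y\| .
\]
\end{lemma}

Nothing is assumed about $y'$ or about the segment from $y$ to $y'$. The gain comes from log-concavity: widening a log-concave distribution by a large factor $\lambda$ in $k$ directions costs relative entropy of order $k\lambda$, and~\eqref{eq:kl-tilts} limits the available entropy. Both lemmas are proved in Appendix~\ref{app:covariance}.

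\subsubsection{Coupled branches differ by a translation}

By~\eqref{eq:reverse}, a branch can be realized with one Brownian motion $B$ on $[0,2N]$:
\begin{equation}\label{eq:branch}
\mathrm dY_t=-\nabla U_t(Y_t)\dd t+\mathrm dB_t,\qquad
U_t=\begin{cases}0,&2k\le t<2k+1,\\ V_{2k+3-t},&2k+1\le t<2k+2.\end{cases}
\end{equation}
Let $\Phi(y,B)$ be the solution at time $2N$ started from $y$, and let $W(B)=\sum_{k<N}(B_{2k+1}-B_{2k})$. The outputs of the branch are $Z^{+1}=\Phi(y,B)$ and $Z^{-1}=W(B)-\Phi(y,B)$.

\begin{lemma}\label{lem:coupling}
Let $(y,y')$ be a random pair independent of $B$, with $y\sim\nu_1$. Put $\Delta=\Phi(y',B)-\Phi(y,B)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item With the convention $0/0=0$,
\[
\left\|\frac{\Delta-\E[\Delta\mid y,y']}{\|y'-y\|}\right\|_{L^\ell}\le C\ell^{-4}.
\]
\item If $y'$ is an independent copy of $y$, then $\E\|\Delta\|^2\le8d\,e^{-\ell^2}$.
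\item The probability that both $\|y'-y\|\le3$ and $\|\Delta\|>3e^{-N/2}$ is at most $e^{-\ell^2}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:coupling}. Part~(a) allows $\Delta$ to be as large as $y'-y$. It says that almost all of $\Delta$ is shared by independent branches from the same pair, so a combination with weights summing to zero will cancel it.

\subsubsection{Cancelling the mean without changing the shape}

An ordinary linear combination of samples has the wrong law, and its even cumulants cannot cancel one another. Anti-samples solve this problem. In a stationary branch,
\begin{equation}\label{eq:reversal}
Z^{-1}+y_0=\sum_{k<N}(u_k-y_{k+1})\sim\N(0,N\I).
\end{equation}
To see this, note that $y_0,u_0,y_1,\dots,u_{N-1},y_N$ is a stationary Gibbs sampler for the pair $(X+\beta_1,X+\beta_2)$. Its law is unchanged by reversal. So the vectors $u_k-y_{k+1}$ are independent standard Gaussians, just as the vectors $u_k-y_k$ are. This identity is a discrete relative of the forward--backward decomposition of Lyons and Zheng~\cite{LZ88}.

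By Lemma~\ref{lem:coupling}(b), $Z^{-1}$ is almost independent of $y_0$. Hence, apart from a Gaussian term, its cumulants are almost the \emph{negatives} of those of $\nu_1$. Lemma~\ref{lem:weights} can then cancel all cumulants of orders $2$ to $\ell$.

\begin{lemma}\label{lem:invariance}
Let $z$ be formed as in one round of Algorithm~\ref{alg:main}, starting from $y\sim\nu_1$. Then the law of $z+\E_\pi X$ is within $\Wass_2$ distance $e^{-\ell}$ of $\nu_S$.
\end{lemma}

The proof is in Appendix~\ref{app:invariance}.

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem~\ref{thm:reduction}}\label{sec:proof-reduction}

\begin{proof}
We couple the state $y'$ of the algorithm with a reference point $y$ whose law is exactly $\nu_1$ at the start of every round.

\emph{One round.} Form $z'$ from $y'$ and $z$ from $y$, using the same Brownian motions $B_0,\dots,B_J$ for the branches and the same final Gaussian. Put $\Delta_j=\Phi(y',B_j)-\Phi(y,B_j)$, $w_0=1$, and $w_j=\omega_jt_j$ for $j\ge1$. The $\Delta_j$ have the same conditional mean given $(y,y')$, and $\sum_jw_j=0$. Therefore
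\[
z'-z=\sum_{j=0}^Jw_j\Delta_j=\sum_{j=0}^Jw_j\bigl(\Delta_j-\E[\Delta_j\mid y,y']\bigr).
\]
Since $\sum_j|w_j|\le2\ell^3$, Lemma~\ref{lem:coupling}(a) bounds the $L^\ell$ norm of $\|z'-z\|/\|y'-y\|$ by $C/\ell\le1/(2e)$. By Markov's inequality, $\|z'-z\|\le\frac12\|y'-y\|$ except with probability $e^{-\ell}$.

By Lemma~\ref{lem:invariance}, on an enlarged probability space there is $z^\circ\sim\nu_S$ with $\|z+\E_\pi X-z^\circ\|_{L^2}\le e^{-\ell}$. As $\|\E_\pi X\|\le a\le1/2$, we have $\|z-z^\circ\|\le1$ except with probability $4e^{-2\ell}$. Now denoise $z'$ and $z^\circ$ by~\eqref{eq:reverse} with a common fresh Brownian motion. This gives the next state $y'_+$ of the algorithm and a new reference point $y_+\sim\nu_1$. With probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:contraction}
\|y'_+-y_+\|\le\|z'-z^\circ\|\le\tfrac12\|y'-y\|+1 .
\end{equation}

\emph{Iteration.} Initially $y'=0$ and $\E\|y\|^2\le2d$, so $\|y'-y\|\le2^\ell$ except with probability $e^{-\ell}$. If~\eqref{eq:contraction} holds in all $\ell$ rounds, the distance afterwards is at most $3$. By Lemma~\ref{lem:coupling}(c), the last branch reduces it to $3e^{-N/2}$. The total failure probability is at most $(2\ell+2)e^{-\ell}$.

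Since $\TV(\N(p,\I),\N(p',\I))\le\|p-p'\|$, the law of the last center $u$ is within total variation distance $(2\ell+2)e^{-\ell}+3e^{-N/2}\le\varepsilon$ of $\nu_2$. Sampling $\pi_{u,2}$ with $u\sim\nu_2$ gives exactly $\pi$. This proves the accuracy claim.

\emph{Cost.} The number of tilts is $\ell((J+1)N+1)+N+1\le3\ell^4$. Their variance parameters are at most $S$, which is $S\sigma^2/a^2=\ell^{43}\sigma^2$ in the original units. On the success event above, each center lies within $2^\ell$ of a reference vector with law $\nu_2$ or $\nu_S$. Such a vector has norm above $2^\ell$ with probability at most $d(S+1)4^{-\ell}$. By a union bound, with probability at least $1-\varepsilon$ all centers have norm at most $2^{\ell+1}\sigma/a\le e^\ell\sigma$ in the original units.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:values}}\label{sec:proof-values}

We use two lemmas, both proved in Appendix~\ref{app:values}. The first replaces $f$ by a Lipschitz function. For a convex body it is the familiar penalty by the gauge function, in the spirit of~\cite{AK91}.

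\begin{lemma}\label{lem:soften}
In the setting of Theorem~\ref{thm:values}, normalize $f(0)=0$. There is a convex, $(50d/r)$-Lipschitz function $g\le f$ such that $\int e^{-g}\le2\int e^{-f}$ and such that $\widetilde\pi\propto e^{-g}$ satisfies $\E_{\widetilde\pi}[XX^\top]\preceq2\sigma^2\I$. For $\zeta\le1/4$, the value $g(x)$ can be computed deterministically to accuracy $\zeta$ with $O(\log(d(1+\|x\|/r)/\zeta))$ evaluations of $f$.
\end{lemma}

The second is essentially the sampler of~\cite{GLL22}. We include a proof because we need to allow inexact values.

\begin{lemma}\label{lem:lipschitz}
Let $g$ be convex and $\Lambda$-Lipschitz. Let $u\in\R^d$, $s>0$ and $0<\delta\le1/2$, and put $Q=(d+s\Lambda^2)/\delta$. The density proportional to $e^{-g(x)-\|x-u\|^2/(2s)}$ can be sampled within total variation distance $\delta$ using $O((1+s\Lambda^2)\log^CQ)$ values of $g$, each to accuracy $Q^{-C}$.
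\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
Let $\varepsilon'=\varepsilon^2/C$. Apply Theorem~\ref{thm:reduction} to $\widetilde\pi$ with error $\varepsilon'$, and sample each tilt by Lemma~\ref{lem:lipschitz} with $\Lambda=50d/r$ and $\delta=\varepsilon'/(3\ell^4)$. Coupling the exact and approximate calls one at a time shows that the output is within $2\varepsilon'$ of $\widetilde\pi$. Each call has $s\Lambda^2\le C\ell^{43}d^2\kappa^2$.

Accept the output $x$ with probability $e^{g(x)-f(x)}$, computed to accuracy $\varepsilon'$. An exact trial succeeds with probability at least $1/2$, and an accepted point then has law $\pi$. We make at most $\lceil\log_2(4/\varepsilon)\rceil$ independent trials and return $0$ if all fail. The total variation error is at most $\varepsilon/2$.

It remains to bound the points at which $g$ is evaluated. Except with probability $\varepsilon/2$, every standard Gaussian vector drawn has norm at most $(d\kappa/\varepsilon)^C$; we stop and return $0$ otherwise. Within a trial, every point is obtained from earlier ones by convex combinations and Gaussian increments, apart from the $\ell$ combinations that define $z$. Each of those has coefficients of total absolute value at most $2\ell^3$. Hence $\log(1+\|x\|/r)$ is polylogarithmic in $d\kappa/\varepsilon$ at every queried point. By Lemma~\ref{lem:soften}, each value of $g$ costs polylogarithmically many values of $f$.
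\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:hamiltonian}}\label{sec:proof-hamiltonian}

\begin{proof}
We use~\cite[Corollary~1]{MSWW26} in the following form. Suppose the target is $\alpha$-strongly log-concave and its potential is $C^2$ with Lipschitz gradient. Then \RHMC{} with uniform integration times, started from a Gaussian with divergence $\KL_0>\delta^2$, reaches divergence $\delta^2$ in total time at most $38\sqrt3\,\alpha^{-1/2}\lceil\log(\KL_0/\delta^2)\rceil$.

Apply Theorem~\ref{thm:reduction} with error $\varepsilon/3$, and stop if a center has norm above $e^\ell\sigma$. To sample $\pi_{u,s}$, start from $\N(u,s\I)$. Since $\E_\pi\nabla f=0$, we have $\|\nabla f(x)\|\le L(\|x\|+\sigma\sqrt d)$. The log-Sobolev inequality for the tilt gives
\[
\KL_0\le\frac s2\,\E\|\nabla f(u+\sqrt s\,G)\|^2\le(L\sigma^2)^2e^{C\ell}.
\]
Take $\delta=\varepsilon/(9\ell^4)$. By Pinsker's inequality, each call has total variation error at most $\delta$, so the overall error is at most $\varepsilon$. There are at most $3\ell^4$ calls, each with $\alpha^{-1/2}=\sqrt s\le\ell^{22}\sigma$. Summing their times proves the bound.
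\end{proof}

%%%%%%%%%%
\section{Discussion}

We have shown that log-concave sampling reduces to strongly log-concave sampling at the scale of the covariance, once the mean is known at that scale. For isotropic targets this removes the polynomial cost of a cold start. It also bears on the question in~\cite{MSWW26} of numerical acceleration without Talagrand's inequality. Under Assumption~\ref{ass:main}, and in total variation, it suffices to accelerate the strongly log-concave case from a cold start.

Our results have limitations. The powers of the logarithm are far too large for practical use. We prove no lower bound, so we do not claim that $d^2$ evaluations are necessary. We also do not address the cost of bringing a general target into isotropic position; see~\cite{LPST26} for that problem.

Finally, if the mean is known only within distance $D\gg\|\Cov\pi\|_\op^{1/2}$, our bounds apply with $\sigma$ of order $D$. It would be interesting to determine the best possible dependence on $D$, and to find a simpler way of cancelling the mean.

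%%%%%%%%%%
\appendix

\section{Covariance of the Gaussian tilts}\label{app:covariance}

\subsection{Proof of Lemma~\ref{lem:typical}}

This is a standard stochastic localization estimate~\cite{Eld13,LV24,KL22}. We give the argument because we assume only an upper bound on the covariance.

\begin{proof}
Put $t=1/s$. The measure $\pi_{X+\beta_s,s}$ is proportional to $\pi(x)e^{\langle\theta_t,x\rangle-t\|x\|^2/2}$, where $\theta_t=tX+t\beta_{1/t}$. Since $t\beta_{1/t}$ is a Brownian motion, this is the stochastic localization process of $\pi$. Its covariance $\Gamma_t$ satisfies
\[
\mathrm d\Gamma_t=\mathcal T_t[\mathrm d\widetilde B_t]-\Gamma_t^2\dd t,\qquad\Gamma_0\preceq a^2\I,
\]
where $\widetilde B$ is a Brownian motion and $\mathcal T_t$ is the third central moment tensor.

Let $q=\ell^3$, and let $(\lambda_i,e_i)$ be the eigenpairs of $\Gamma_t$. By~\eqref{eq:third}, $\|\mathcal T_t[e_i]\|_\F^2\le4\ell\|\Gamma_t\|_\op^2\lambda_i$. By convexity of $\lambda\mapsto\lambda^{q-2}$, the divided difference of $\lambda^{q-1}$ at $\lambda_i,\lambda_j$ is at most $\frac{q-1}2(\lambda_i^{q-2}+\lambda_j^{q-2})$. It\^o's formula therefore bounds the drift of $\Tr\,\Gamma_t^q$ by
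\[
\frac q2\sum_{i,j,k}(\mathcal T_t)_{ijk}^2\frac{\lambda_i^{q-1}-\lambda_j^{q-1}}{\lambda_i-\lambda_j}
\le2q^2\ell\,\|\Gamma_t\|_\op^2\,\Tr\,\Gamma_t^{q-1}
\le4q^2\ell\,\|\Gamma_t\|_\op\,\Tr\,\Gamma_t^q .
\]
The last step uses $\|\Gamma\|_\op\Tr\,\Gamma^{q-1}\le d^{1/q}\Tr\,\Gamma^q\le2\Tr\,\Gamma^q$, which follows from H\"older's inequality.

Let $\tau$ be the first time that $\|\Gamma_t\|_\op=2a^2$. Since $8q^2\ell a^2\le1$, the process $e^{-(t\wedge\tau)}\Tr\,\Gamma_{t\wedge\tau}^q$ is a nonnegative supermartingale. Hence $(2a^2)^q\,\Prob(\tau\le1)\le e\,d\,a^{2q}$, and $\Prob(\tau\le1)\le e\,d\,2^{-q}\le e^{-2\ell^2}$.
\end{proof}

\subsection{The entropy cost of widening}

\begin{lemma}\label{lem:widening}
Let $\mu$ and $\mu'$ be log-concave densities on $\R^k$, and let $\lambda\ge1$. If $h(\mu')-h(\mu)\ge k(1+\log\lambda)$, then $\KL(\mu'\dvert\mu)\ge k(\lambda-1-\log\lambda)$.
\end{lemma}

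\begin{proof}
Write $\mu=e^{-V}$ with $V$ convex and lower semicontinuous. Let $V_0=V(x_0)$ be its minimum, so that $V_0\le h(\mu)$. Convexity gives $V(x_0+(x-x_0)/\lambda)-V_0\le(V(x)-V_0)/\lambda$. Therefore $\int e^{-(V-V_0)/\lambda}\le\lambda^ke^{V_0}$. By the Gibbs variational principle,
\[
h(\mu')\le\lambda^{-1}\E_{\mu'}[V-V_0]+k\log\lambda+V_0 .
\]
It follows that
\[
\KL(\mu'\dvert\mu)=\E_{\mu'}V-h(\mu')\ge(\lambda-1)\bigl(h(\mu')-V_0\bigr)-k\lambda\log\lambda .
\]
Substituting $h(\mu')-V_0\ge k(1+\log\lambda)$ proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stability}}

\begin{proof}
Write $A=A_s(y)$, $A'=A_s(y')$ and $D=\|y'-y\|$.

\emph{Step 1: Bounds that hold everywhere.} By~\eqref{eq:third}, \eqref{eq:hessian} and $A_s\preceq s\I$,
\[
\|A_s^{-1/2}(\partial_wA_s)A_s^{-1/2}\|_\F\le2\sqrt\ell\,\|w\|.
\]
Since $A_s\preceq2\I$, we get $\|\partial_wA_s\|_\F\le4\sqrt\ell\,\|w\|$, which proves the first claim. In an eigenbasis of $A_s$, the derivative of the matrix logarithm multiplies entry $(i,j)$ by $\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\le(\lambda_i\lambda_j)^{-1/2}$. Integrating along the segment from $y$ to $y'$ gives
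\begin{equation}\label{eq:log-lipschitz}
\|\log A'-\log A\|_\F\le2\sqrt\ell\,D .
\end{equation}

\emph{Step 2: Small eigenvalues.} Now assume $A\preceq2a^2\I$. Put $b=96\sqrt\ell\,a$ and $\phi(\lambda)=\min\{\lambda,b^2\}$, so that $\phi(A)=A$. The function $x\mapsto\phi(e^x)$ is $b^2$-Lipschitz. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. So~\eqref{eq:log-lipschitz} gives
\[
\|\phi(A')-A\|_\F\le2\sqrt\ell\,b^2D .
\]

\emph{Step 3: Large eigenvalues.} Let $2\ge\gamma_1^2\ge\gamma_2^2\ge\cdots$ be the eigenvalues of $A'$, with $\gamma_i>0$. Fix $k$ with $\gamma_k\ge b$. Let $\mu$ and $\mu'$ be the marginals of $\pi_{y,s}$ and $\pi_{y',s}$ on the span of the top $k$ eigenvectors of $A'$. Both are log-concave. The Gaussian upper bound on entropy and~\eqref{eq:klartag} give
\[
h(\mu)\le\tfrac k2\log(4\pi e\,a^2),\qquad h(\mu')\ge k\log(\gamma_k/\sqrt\ell),
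\]
where $\pi$ in the first bound is the numerical constant. Since $e\sqrt{4\pi e}<16$, Lemma~\ref{lem:widening} applies with $\lambda=\gamma_k/(16\sqrt\ell\,a)\ge6$. For such $\lambda$ we have $\lambda-1-\log\lambda\ge\lambda/2$. Data processing and~\eqref{eq:kl-tilts} give $k\lambda/2\le D^2/2$, that is,
\[
k\gamma_k\le M:=16\sqrt\ell\,aD^2 .
\]
Consequently,
\[
\|A'-\phi(A')\|_\F^2\le\sum_{k:\,\gamma_k\ge b}\gamma_k^4\le\int_0^\infty\min\{4,(M/x)^4\}\dd x\le5M .
\]

Adding the bounds from Steps~2 and~3 gives
\[
\|A'-A\|_\F\le\bigl(9\ell^{1/4}a^{1/2}+2\cdot96^2\ell^{3/2}a^2\bigr)D\le\ell^{-8}D,
\]
because $a=\ell^{-17}$ and $\ell$ is large.
\end{proof}

%%%%%%%%%%
\section{Synchronous coupling of branches}\label{app:coupling}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Let $Y_t$ and $Y'_t$ solve~\eqref{eq:branch} from $y$ and $y'$, and put $T=2N$. Let $H_t=\nabla^2U_t(Y_t)$, and define the Jacobian $P_{r,t}$ by
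\[
\partial_tP_{r,t}=-H_tP_{r,t},\qquad P_{r,r}=\I .
\]
Define $H'_t$ and $P'_{r,t}$ in the same way along $Y'$. By convexity, $\|Y'_t-Y_t\|\le\|y'-y\|$, and all these Jacobians have operator norm at most one. The derivative of $\Phi(y,B)$ in $y$ is $P_{0,T}$. Since the noise is additive, its Malliavin derivative at time $r$ is $P_{r,T}$.

Let $\mathcal G$ be the event that $A_s(Y_t)\preceq2a^2\I$ at every time $t$ with $U_t=V_s$. In each of the $N$ denoising intervals, $Y$ has the law of $X+\beta_s$ as $s$ decreases from $2$ to $1$. Lemma~\ref{lem:typical} gives $\Prob(\mathcal G^c)\le Ne^{-2\ell^2}\le e^{-\ell^2}$.

\emph{Part (a).} Duhamel's formula reads
\[
P'_{r,T}-P_{r,T}=-\int_r^TP'_{t,T}(H'_t-H_t)P_{r,t}\dd t .
\]
By~\eqref{eq:hessian} and Lemma~\ref{lem:stability},
\[
\|P'_{r,T}-P_{r,T}\|_\F\le N\bigl(\eta+4\sqrt\ell\,\mathbf 1_{\mathcal G^c}\bigr)\|y'-y\| .
\]
The factor in parentheses has $L^\ell$ norm at most $\eta+4\sqrt\ell\,e^{-\ell}\le2\eta$.

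Let $\mathcal F_r$ be generated by $y$, $y'$ and the path of $B$ up to time $r$. The Clark--Ocone formula~\cite{Nua06}, applied conditionally on $(y,y')$, gives
\[
\frac{\Delta-\E[\Delta\mid y,y']}{\|y'-y\|}=\int_0^T\E\left[\frac{P'_{r,T}-P_{r,T}}{\|y'-y\|}\,\middle|\,\mathcal F_r\right]\mathrm dB_r .
\]
For adapted matrices $K_r$ and $p\ge2$, the Burkholder and Minkowski inequalities give the dimension-free bound $\|\int K_r\dd B_r\|_{L^p}\le Cp\,(\int\|K_r\|_{L^p}^2\dd r)^{1/2}$. Conditional expectation contracts $L^p$. So the left-hand side has $L^\ell$ norm at most $C\ell\sqrt{2N}\cdot2N\eta\le C\ell^{-4}$.

\emph{Part (b).} On $\mathcal G$ we have $H_t\succeq\frac3{4s}\I$ whenever $U_t=V_s$. Since $\int_1^2\frac3{4s}\dd s\ge\frac12$, it follows that $\|P_{0,T}\|_\op\le e^{-N/2}$ on $\mathcal G$. By~\eqref{eq:klartag}, $\nu_1$ has Poincar\'e constant at most $1+\ell a^2\le2$. Apply this inequality to each coordinate of $\Phi(\cdot,B)$, with $B$ fixed:
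\[
\E\|\Delta\|^2\le4\,\E\|P_{0,T}\|_\F^2\le4d\bigl(e^{-N}+e^{-\ell^2}\bigr)=8d\,e^{-\ell^2}.
\]

\emph{Part (c).} Suppose $\mathcal G$ holds and $\|y'-y\|\le3$. By Lemma~\ref{lem:stability}, at each denoising time we have $A_s\preceq(2a^2+3\eta)\I$ on the whole segment from $Y_t$ to $Y'_t$. Thus $\nabla^2V_s\succeq\frac3{4s}\I$ on that segment. Each denoising interval therefore multiplies $\|Y'_t-Y_t\|$ by at most $e^{-1/2}$.
\end{proof}

%%%%%%%%%%
\section{Approximate invariance of one round}\label{app:invariance}

\subsection{Construction of the weights}\label{app:weights}

The construction uses the classical duality in Markov's moment problem~\cite{KN77}.

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Let $p_*$ minimize $\int_{-1}^1|p|$ among polynomials of degree less than $\ell$ with $p(0)=1$, and let $m$ be the minimum. Expand $p_*$ in Legendre polynomials, which are bounded by one on $[-1,1]$. This gives $1\le\sum_{k<\ell}\frac{2k+1}2\,m$, so $m\ge2/\ell^2$.

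Since $p_*$ has finitely many zeros, first-order optimality gives $\int_{-1}^1p\,\sign p_*=0$ whenever $\deg p<\ell$ and $p(0)=0$. Apply this to $p-p(0)p_*$ to get $\int_{-1}^1p\,\sign p_*=m\,p(0)$ for every $p$ of degree less than $\ell$. Therefore the step function $\chi(t)=\sign p_*(mt)\,\mathbf 1_{\{|mt|\le1\}}$ satisfies $\int\chi p=p(0)$ for all such $p$.

The function $\chi$ has two jumps of size one and at most $\ell-1$ jumps of size two. Listing the latter twice, write its distributional derivative as $\sum_{j=1}^J\omega_j\delta_{t_j}$. Then $J\le2\ell$ and $|t_j|\le1/m\le\ell^2/2$. For $1\le k\le\ell$, integration by parts gives
\[
\sum_j\omega_jt_j^k=-\int\chi(t)\,kt^{k-1}\dd t=-\mathbf 1_{\{k=1\}}.\qedhere
\]
\end{proof}

\subsection{From cumulants to Wasserstein distance}

Let $\kappa_k(\xi)$ be the $k$th cumulant tensor of a random vector $\xi$. It is homogeneous of degree $k$ and additive over independent sums. The next lemma uses the iterated Stein kernels of~\cite{CFP19,Fat21}.

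\begin{lemma}\label{lem:stein}
Let $\xi$ be a random vector in $\R^d$ with Poincar\'e constant at most $b^2$. Let $v\ge0$, and suppose that $\|\kappa_k(\xi)-\mathbf 1_{\{k=2\}}v\I\|_\F\le\zeta$ for $2\le k\le\ell$. If $\rho\ge\max\{2,4b\sqrt\ell\}$, then the law of $\xi+\rho G$ is within $\Wass_2$ distance $2(\zeta+4^{-\ell}b\sqrt d)$ of $\N(\E\xi,(v+\rho^2)\I)$.
\end{lemma}

\begin{proof}
We may assume $\E\xi=0$. The Poincar\'e inequality implies that all moments are finite. Test functions below are smooth, with all derivatives of polynomial growth.

\emph{Step 1: An expansion with remainder.} Let $F$ be a square-integrable function of $\xi$. By the Poincar\'e inequality, the linear functional $\nabla\psi(\xi)\mapsto\Cov(F,\psi(\xi))$ has norm at most $b\|F\|_{L^2}$. By the Riesz theorem, there is a vector-valued function $\mathcal SF$ of $\xi$ with
\[
\Cov(F,\psi(\xi))=\E\langle\mathcal SF,\nabla\psi(\xi)\rangle,\qquad\|\mathcal SF\|_{L^2}\le b\|F\|_{L^2}.
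\]
Put $\tau_0=\xi$ and $\tau_{k+1}=\mathcal S\tau_k$, applying $\mathcal S$ to each entry. Then $\|\tau_\ell\|_{L^2}\le b^{\ell+1}\sqrt d$. For every test vector field $\psi$, iteration gives
\[
\E\langle\xi,\psi(\xi)\rangle=\sum_{k=1}^{\ell-1}\langle\E\tau_k,\E\nabla^k\psi(\xi)\rangle+\E\langle\tau_\ell,\nabla^\ell\psi(\xi)\rangle .
\]
If $\psi$ is a polynomial of degree less than $\ell$, the remainder vanishes. For such $\psi$, the same identity holds with $\kappa_{k+1}(\xi)/k!$ in place of $\E\tau_k$. This follows by comparing coefficients in $\nabla\mathcal M=\mathcal M\nabla\log\mathcal M$, where $\mathcal M$ is the moment generating series. Induction on the degree shows that $\E\tau_k$, symmetrized in its $k$ derivative indices, equals $\kappa_{k+1}(\xi)/k!$. Hence, for every test vector field,
\begin{equation}\label{eq:stein-bound}
\bigl|\E[\langle\xi,\psi(\xi)\rangle-v\,\nabla\!\cdot\psi(\xi)]\bigr|
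\le\sum_{k=1}^{\ell-1}\frac{\zeta}{k!}\|\nabla^k\psi(\xi)\|_{L^2}+b^{\ell+1}\sqrt d\,\|\nabla^\ell\psi(\xi)\|_{L^2}.
\end{equation}

\emph{Step 2: Interpolation.} Let $G'$ be another standard Gaussian, and put
\[
Z_\theta=\xi\cos\theta+\sqrt v\,G'\sin\theta+\rho G,\qquad 0\le\theta\le\pi/2 .
\]
For a smooth compactly supported vector field $\varphi$, let $\psi(x)=\E[\varphi(Z_\theta)\mid\xi=x]$. Gaussian integration by parts in $G'$ gives
\[
\E\langle\partial_\theta Z_\theta,\varphi(Z_\theta)\rangle=-\sin\theta\;\E[\langle\xi,\psi(\xi)\rangle-v\,\nabla\!\cdot\psi(\xi)] .
\]
Integrating by parts $k$ times in $G$ and applying Bessel's inequality for Hermite polynomials gives $\|\nabla^k\psi(\xi)\|_{L^2}\le\sqrt{k!}\,\rho^{-k}\|\varphi(Z_\theta)\|_{L^2}$. Substitute this into~\eqref{eq:stein-bound} and take the supremum over $\varphi$:
\[
\bigl\|\E[\partial_\theta Z_\theta\mid Z_\theta]\bigr\|_{L^2}\le\zeta\sum_{k\ge1}\rho^{-k}+\sqrt{\ell!}\,(b/\rho)^\ell\,b\sqrt d\le\zeta+4^{-\ell}b\sqrt d .
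\]
The laws of $Z_\theta$ solve the continuity equation with velocity field $\E[\partial_\theta Z_\theta\mid Z_\theta]$. So the last display bounds their speed in $\Wass_2$~\cite[Theorem~8.3.1]{AGS05}. Integrating over $\theta$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:invariance}}

\begin{proof}
\emph{Step 1: Making the branches independent.} Let $B_0,\dots,B_J$ be the Brownian motions of the branches. Let $\hat y_0,\dots,\hat y_J$ be fresh independent samples of $\nu_1$. Define
\[
\hat Z_j^{+1}=\Phi(\hat y_j,B_j),\qquad\hat Z_j^{-1}=W(B_j)-\Phi(\hat y_j,B_j).
\]
These pairs are independent of each other and of $y$, and $\hat Z_j^{+1}\sim\nu_1$. By Lemma~\ref{lem:coupling}(b),
\[
\|\hat Z_j^{\pm1}-Z_j^{\pm1}\|_{L^2}\le\delta:=\sqrt{8d}\,e^{-\ell^2/2}.
\]
Put $\rho^2=S-1-v$, $\xi=\sum_{j=1}^Jt_j\hat Z_j^{\omega_j}$ and $\hat z=\hat Z_0^{+1}+\xi+\rho G$. Then $\|z-\hat z\|_{L^2}\le2\ell^3\delta$. Since $\E\hat Z_j^{\pm1}=\pm\E_\pi X$, Lemma~\ref{lem:weights} gives $\E\xi=-\E_\pi X$.

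\emph{Step 2: Cumulants.} Fix $j$, and put $U=\hat Z_j^{-1}+y$ and $U'=Z_j^{-1}+y$. By~\eqref{eq:reversal}, $U'\sim\N(0,N\I)$. Also $\|U-U'\|_{L^2}\le\delta$. Each of $U$ and $U'$ is a signed sum of $W(B_j)$ and two vectors with law $\nu_1$. By Borell's inequality, their $L^{2\ell}$ norms are at most $M=C\ell^2\sqrt d$.

A joint cumulant of order $k$ is multilinear. It is a sum over set partitions of tensor products of joint moments, with coefficients of total absolute value at most $k^k$. Replace $U$ by $U'$ one argument at a time and use H\"older's inequality. For $k\le\ell$, this gives
\[
\|\kappa_k(U)-\kappa_k(U')\|_\F\le k^{k+1}M^{k-1}\delta .
\]
By independence, $\kappa_k(U)=\kappa_k(\hat Z_j^{-1})+\kappa_k(y)$. Thus, for $2\le k\le\ell$,
\[
\kappa_k(\hat Z_j^{+1})=\kappa_k(y),\qquad
\kappa_k(\hat Z_j^{-1})=-\kappa_k(y)+\mathbf 1_{\{k=2\}}N\I+E_k,\qquad\|E_k\|_\F\le\ell^{\ell+1}M^\ell\delta .
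\]
In $\kappa_k(\xi)$, the coefficient of $\kappa_k(y)$ is $\sum_j\omega_jt_j^k=0$. By the definition of $v$,
\[
\|\kappa_k(\xi)-\mathbf 1_{\{k=2\}}v\I\|_\F\le2\ell\cdot\ell^{2\ell}\cdot\ell^{\ell+1}M^\ell\delta\le e^{-\ell^2/4}.
\]
The last step holds because the factor multiplying $e^{-\ell^2/2}$ has logarithm at most $C\ell(\log\ell+\log d)\le\ell^2/4$.

\emph{Step 3: Poincar\'e constant.} The vector $\hat Z_j^{+1}$ has Poincar\'e constant at most $2$. The derivative of $\hat Z_j^{-1}$ in $\hat y_j$ has operator norm at most $1$. Its Malliavin derivative has operator norm at most $2$ at each time in $[0,2N]$. The Poincar\'e inequalities for $\nu_1$ and for Wiener measure therefore give it Poincar\'e constant at most $2+8N\le10N$. Hence $\xi$ has Poincar\'e constant at most $10N\sum_jt_j^2\le5\ell^7=:b^2$.

\emph{Step 4: Conclusion.} We have $\rho^2\ge\ell^9-1-\ell^7\ge16\ell b^2$. By Lemma~\ref{lem:stein}, the law of $\xi+\rho G$ is within $\Wass_2$ distance $2(e^{-\ell^2/4}+4^{-\ell}b\sqrt d)$ of $\N(-\E_\pi X,(S-1)\I)$. Adding the independent vector $\hat Z_0^{+1}\sim\nu_1$ shows that the law of $\hat z+\E_\pi X$ is within the same distance of $\nu_S$. Together with Step~1, the total error is at most $e^{-\ell}$.
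\end{proof}

%%%%%%%%%%
\section{Implementation with function values}\label{app:values}

\subsection{Proof of Lemma~\ref{lem:soften}}

\begin{proof}
Since $f(0)=0$, we have $f\ge-10d$ everywhere and $f\le10d$ on the ball of radius $r$. Define
\[
\Psi(x,t)=(1+t)f\Bigl(\frac x{1+t}\Bigr)+40dt,\qquad g(x)=\inf_{t\ge0}\Psi(x,t).
\]
The function $\Psi$ is jointly convex, so $g$ is convex. Taking $t=0$ gives $g\le f$. Moreover,
\begin{equation}\label{eq:psi-lower}
\Psi(x,t)\ge f\Bigl(\frac x{1+t}\Bigr)+30dt\ge-10d+30dt .
\end{equation}
For $\tau>0$, convexity of $f$ gives
\begin{equation}\label{eq:psi-upper}
\Psi(x+w,t+\tau)\le\Psi(x,t)+\tau f(w/\tau)+40d\tau .
\end{equation}
Taking $\tau=\|w\|/r$ shows that $g$ is finite and $(50d/r)$-Lipschitz.

Taking $w=0$ in~\eqref{eq:psi-upper} gives $\Psi(x,t+\tau)\le\Psi(x,t)+40d\tau$. Together with~\eqref{eq:psi-lower}, this implies
\[
e^{-g(x)}\le40d\int_0^\infty e^{-\Psi(x,t)}\dd t\le40d\int_0^\infty e^{-30dt}e^{-f(x/(1+t))}\dd t .
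\]
Integrate this bound against $1$ and against $\langle x,w\rangle^2$, and change variables. In both cases the result is at most the corresponding integral for $e^{-f}$, multiplied by
\[
40d\int_0^\infty(1+t)^{d+2}e^{-30dt}\dd t\le\frac{40d}{29d-2}\le2 .
\]
Since $\int e^{-g}\ge\int e^{-f}$, both integral claims follow.

Finally, $g(x)\le50d\|x\|/r$. By~\eqref{eq:psi-lower}, the convex function $\Psi(x,\cdot)$ attains its minimum in $[0,1+2\|x\|/r]$. It can be infinite only on an initial interval. Ternary search, discarding the left third in case of a tie, finds an interval of length $\zeta/(40d)$ that contains a minimizer. By~\eqref{eq:psi-upper} with $w=0$, the value at the right endpoint is within $\zeta$ of $g(x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lipschitz}}

\begin{proof}
Call the target $\mu$. Let $\zeta=Q^{-C}\le1/4$, and let $\hat g$ be the available approximation, with $|\hat g-g|\le\zeta$. Put $\tau=1/(2\Lambda^2\log(2/\zeta))$ and $1/\tau'=1/\tau+1/s$.

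\emph{The exact chain.} Starting from $x=u$, run the proximal sampler with step size $\tau$. One step draws $w=x+\sqrt\tau\,G$ and then draws the next point from the density proportional to $e^{-g}\gamma$, where
\[
\gamma=\N\bigl(\tau'(w/\tau+u/s),\,\tau'\I\bigr).
\]
Since $\mu$ is $(1/s)$-strongly log-concave, each step contracts the $\Wass_2$ distance to $\mu$ by the factor $(1+\tau/s)^{-1}$~\cite{LST21,CCSW22}. Integration by parts gives $\E_\mu\|X-u\|^2\le sd+s\Lambda\,\E_\mu\|X-u\|$, so the initial distance is at most $s\Lambda+\sqrt{sd}$. Because each step begins by adding Gaussian noise, one further step turns $\Wass_2$ distance $D$ into total variation distance at most $D/\sqrt\tau$. Hence $n=O((1+s\Lambda^2)\log^2Q)$ steps give error at most $\delta/2$.

\emph{Implementing one step.} Draw $z\sim\gamma$ once. Then repeatedly draw $x\sim\gamma$ and accept it with probability $\min\{1,e^{\hat g(z)-\hat g(x)-3}\}$.

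Let $\Omega=\{|g-\E_\gamma g|\le1\}$. Gaussian concentration gives $\gamma(\Omega^c)\le\zeta$ and $\E_\gamma e^{-2(g-\E_\gamma g)}\le e$. By Jensen's inequality and Cauchy--Schwarz, the desired distribution gives $\Omega^c$ mass $O(\sqrt\zeta)$. Suppose $z\in\Omega$. On $\Omega$, the acceptance probability is then at least $e^{-6}$ and is proportional to $e^{-\hat g}$. So an accepted point is within total variation distance $O(\sqrt\zeta)$ of the desired distribution.

Stopping after $O(\log(1/\zeta))$ trials, and returning $z$ if none succeeds, adds error $O(\zeta)$. These bounds hold for every $w$. The total error over the $n$ steps is $O(n\sqrt\zeta)$, which is at most $\delta/2$ when $C$ is large.
\end{proof}

%%%%%%%%%%
\end{document}
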